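# Calibrated Convex Proximal Classifiers With Fixed Features Need $\Theta(k^{3/2})$ Parameters to Avoid Masking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Proximal multicategory classifiers replace the hinge loss by the squared error or another distance to a target. We determine what this replacement costs on noise-free data in which each of $k$ categories sits at its own point of the real line. Consider any proximal loss with $d$ classification functions, any prediction rule calibrated on the whole probability simplex, and a ridge or minimum-norm fit on $D$ fixed continuous features. We prove that classifying all such data without error requires $dD(D-1)\ge k(k-1)/2$. For convex losses, the least number of functions is of order $k+k^2/D^2$ when $D\ge2$, and the least number of parameters is of order $k^{3/2}$. Multinomial logistic regression needs only $2(k-1)$ parameters. Under linear learning, exactly $k(k-1)/2$ functions are needed, and one-versus-one is the only coding that attains this number. With the $k-1$ linear functions of simplex coding and $k\ge3$, the worst-case accuracy is below $3/k$ for all small penalties. Finally, we construct a closed-form classifier that attains the linear threshold. On every linear function space containing the constants, its minimal risk is the smallest among all quadratic losses that have the Bayes risk of the Brier score.**

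***Index Terms*— Calibration, category probability, least squares, masking, multicategory classification, simplex coding.**

## I. Introduction

Least squares is one of the cheapest ways to train a multicategory classifier. Proximal support vector machines use it in place of the hinge loss, so that training reduces to a linear system [2]–[5]. Simplex coding lowers the number of classification functions to $k-1$ for $k$ categories [6], [7]. Fu, Chen and Ye [1] combined these ideas in the simplex-based proximal multicategory support vector machine (SPMSVM), a family of quadratic losses whose Hessians may depend on the label. Closed-form methods remain an active subject, see for example [8].

The known weakness of least squares is *masking*. When three well-separated categories lie on a line, linear regression on their indicators can miss the middle one entirely [9]–[11]. A standard rule of thumb is that polynomials of degree up to $k-1$ may be needed as a remedy [10, Sec. 4.2]. The choice of loss also matters. In a linear example of [1, Table IV], the error falls from 25% to 10% as the loss moves through the SPMSVM family. It is therefore natural to ask whether some better loss, code or prediction rule can remove masking while keeping consistency and a small model.

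Existing results do not answer this question. One-versus-one and sparse output codes [12], [13] provide constructions but no lower bounds. Daniely, Sabato and Shalev-Shwartz [14] showed that random codes and trees of halfspaces can have a large approximation error. Their bounds concern what a hypothesis class can represent, whereas the data studied here are perfectly represented by $k-1$ linear functions. Long and Servedio [15] showed that a consistent loss can fail on realizable data. Ramaswamy and Agarwal [16] proved that a calibrated convex loss needs $k-1$ functions, and simplex coding attains that bound.

This study answers the question for all proximal losses and all calibrated prediction rules. With $D$ fixed continuous features, avoiding masking takes on the order of $k+k^2/D^2$ functions if the loss is convex. No choice of features brings the number of parameters below order $k^{3/2}$, and this order is attained. The cost is specific to proximal losses, since logistic regression handles the same data with $2(k-1)$ parameters.

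For linear learning we obtain exact results. The threshold is $\binom k2$ functions, and it forces one-versus-one coding. Below the threshold, the worst-case accuracy is bounded through Turán numbers, and we find the exact worst-case value of continuous probability estimates for balanced categories. We also give a quadratic loss that attains the threshold and is the best least-squares implementation of the Brier score.

Section II sets up the problem. Section III treats general features, and Section IV treats linear learning. Section V presents the new classifier, and Section VI concludes. Proofs are collected in the Appendix.

## II. Proximal Multicategory Classification

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. Let $\Delta_k$ be the probability simplex, with vertices $e_y$. Norms are Euclidean for vectors and Frobenius for matrices.

### A. Losses and Calibration

A classifier with $d\geq 1$ functions consists of a loss $\mathcal L:\mathbb R^d\times[k]\to[0,\infty)$ and a prediction rule $\psi:\mathbb R^d\to[k]$. Given $f:\mathcal X\to\mathbb R^d$, it predicts $\psi(f(x))$.

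*Definition 1:* A loss is *proximal* if
$$\mathcal L(u,y)=\rho_y(B_yu),$$
where $B_y\in\mathbb R^{r_y\times d}$ has full row rank and $\rho_y$ is continuous with $\rho_y(v)\to\infty$ as $\|v\|\to\infty$. The case $r_y=0$ gives a constant loss. The loss is *quadratic* if $\mathcal L(u,y)=\|B_yu-c_y\|^2+m_y$ with $m_y\ge0$.

Every nonnegative polynomial of degree at most two in $u$ has this quadratic form. Definition 1 thus covers the losses of [1]–[6] and least squares with any output code. It also covers the absolute, Huber and $\epsilon$-insensitive [7] distances to targets. Convexity and symmetry are not required. The logistic loss is not proximal, because it stays bounded along some rays and diverges along the opposite rays.

For $p\in\Delta_k$, the conditional risk is $\mathcal S_p(u)=\sum_yp_y\mathcal L(u,y)$.

*Definition 2 ([16], [17]):* The classifier is *calibrated* if, for every $p\in\Delta_k$,
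$$\inf\{\mathcal S_p(u):\psi(u)\notin\operatorname{argmax}_yp_y\}>\inf_u\mathcal S_p(u).$$

Calibration is the standard condition under which minimizing the surrogate risk yields the Bayes rule for all distributions. The rule $\psi$ may be nonlinear and discontinuous.

The SPMSVM loss with $0<\gamma<1$ and $\gamma\alpha+1-\gamma>0$ is calibrated. Indeed, its conditional risk is strongly convex, and the formula for its minimizer in [1, Prop. 3] holds on all of $\Delta_k$. For $\gamma=1$ and $k\ge3$, no rule is calibrated, because the losses of two categories have a common minimizer. The Fisher consistency proved in [1] for that case assumes positive category probabilities.

### B. Masking

A *separated distribution* is given by a set $S\subseteq[k]$, positive probabilities $(\pi_y)_{y\in S}$ and distinct points $t_y\in\mathbb R$. The label $Y$ is drawn from $\pi$, and $X=t_Y$. The Bayes error is zero.

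Fix a continuous feature map $\phi:\mathbb R\to\mathbb R^D$, chosen before the distribution. The model is $f=\Theta\phi$ with $\Theta\in\mathbb R^{d\times D}$, so it has $dD$ parameters. *Polynomial learning* uses $\phi(x)=(1,x,\dots,x^{D-1})$, and *linear learning* is the case $D=2$.

Write $\mathcal E(\Theta)=\mathbb E\,\mathcal L(\Theta\phi(X),Y)$. For $\lambda>0$, a *fit* is a minimizer of
$$\mathcal E(\Theta)+\lambda\|\Theta\|^2 .$$
For $\lambda=0$, a fit is a minimizer of $\mathcal E$ of least norm. Fits exist for every proximal loss.

*Definition 3:* The classifier is *masking-free* for $\phi$ if, for every separated distribution and every $\lambda_0>0$, some fit with $\lambda\le\lambda_0$ has zero error.

This requirement is weak, and calibrated multinomial logistic regression meets it with $k-1$ linear functions. The scores $2t_yx-t_y^2$ separate the categories, so the infimum of the logistic risk is zero. For small $\lambda$, the risk of the fit is below $(\log 2)\min_{y\in S}\pi_y$, and the fit makes no error.

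## III. Functions Versus Features

Our first theorem holds for every fixed continuous feature map.

*Theorem 1:*

(a) If a calibrated proximal classifier with $d$ functions is masking-free for a continuous $\phi:\mathbb R\to\mathbb R^D$, then
$$dD(D-1)\ge\binom k2 .$$

(b) Let $D\ge2$ and $g=\lceil k/\lfloor D/2\rfloor\rceil$. There is a calibrated quadratic classifier with
$$d=k-1+\binom{g-1}{2}$$
functions that is masking-free under polynomial learning with $D$ features.

Part (a) applies to splines, random features and the last layer of a frozen network. For multivariate inputs, it applies after restricting the features to any line. It does not cover features chosen from the data, such as a full kernel expansion.

The reason for the bound is as follows. Let two categories approach each other. To keep them apart, the fitted coefficients must diverge. A proximal loss permits this only if the design matrix loses rank when the two points meet. Each of the $\binom k2$ pairs must therefore cause a loss of rank, and a small model cannot supply that many.

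Ramaswamy and Agarwal [16] proved that a calibrated loss on $\mathbb R^d$ that is convex in $u$ has $d\ge k-1$. Together with Theorem 1, this gives the order of both quantities of interest.

*Corollary 1:* Consider all calibrated convex proximal classifiers that are masking-free for some continuous feature map.

(a) With $D\ge2$ features, the least number of functions lies between
$$\max\Big\{k-1,\frac{k(k-1)}{2D(D-1)}\Big\}\quad\text{and}\quad k-1+\frac{9k^2}{2D^2}.$$

(b) The least number of parameters $dD$ lies between
$$(k-1)\sqrt{k/2}\quad\text{and}\quad4k\big\lceil\sqrt{k/2}\,\big\rceil .$$

In particular, the degree $k-1$ in the rule of thumb is more than a well-chosen loss needs. Degree about $\sqrt{2k}$ suffices with fewer than $2k$ functions. With $O(k)$ functions, no fixed dictionary of size $o(\sqrt k)$ suffices.

## IV. Exact Results for Linear Learning

### A. Threshold and Uniqueness

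*Theorem 2:* Under linear learning, a calibrated masking-free proximal classifier with $d$ functions exists if and only if $d\ge\binom k2$.

If $d=\binom k2$, then for every such classifier there are affine coordinates $(u_{yz})_{y<z}$ on $\mathbb R^d$ such that, with $u_{zy}=-u_{yz}$,
$$\mathcal L(u,y)=\tilde\rho_y\big((1-u_{yz})_{z\ne y}\big),$$
where $\tilde\rho_y$ is continuous, coercive and minimized at $0$.

Thus each pair of categories has its own function, with targets $\pm1$, and the other categories ignore that function. This is the one-versus-one coding, derived here without any assumption of symmetry.

### B. Accuracy Below the Threshold

For $1\le r<k$, let
$$T(k,r)=\sum_{j=0}^{k-1}\lfloor j/r\rfloor .$$
This Turán number counts the edges of $r$ disjoint cliques of nearly equal sizes on $k$ vertices. The next result holds for any polynomial degree.

*Theorem 3:* Consider a calibrated proximal classifier under polynomial learning with $D\ge2$, and suppose that $d\binom D2<T(k,r)$. For every $\epsilon>0$, there are $\lambda_0>0$ and a separated distribution with all $k$ categories present such that every fit with $\lambda\le\lambda_0$ has accuracy less than $\frac1{r+1}+\epsilon$.

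Taking $r=1$ improves Theorem 1(a) by a factor of two for polynomial features. For simplex coding, the theorem gives an accuracy within a factor of three of random guessing.

*Corollary 2:* Let $k\ge3$. For every calibrated proximal classifier with $d\le k-1$ linear functions, there are $\lambda_0>0$ and a separated distribution on which every fit with $\lambda\le\lambda_0$ has accuracy below $3/k$. If the loss is quadratic, the same holds for $X\mid Y=y\sim\mathcal N(t_y,\sigma^2)$ and all sufficiently small $\sigma$.

The last case is the model of linear discriminant analysis. Its Bayes rule is linear, and its Bayes error tends to zero with $\sigma$.

### C. Estimation of Category Probability

The distributions in Theorem 3 may contain rare categories. For probability estimates, equal probabilities are enough, and calibration is not needed. Define
$$m=\max\Big\{j\le k:\binom j2\le d\Big\}.\tag{1}$$

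*Theorem 4:* Consider linear learning with any proximal loss on $\mathbb R^d$ and any continuous link $\hat p:\mathbb R^d\to\Delta_k$. For every $\epsilon>0$, there is a separated distribution with $\pi_y=1/k$ such that every fit $\hat f$, for every $\lambda\ge0$, satisfies
$$\mathbb E\,\hat p_Y(\hat f(X))<m/k+\epsilon .$$
Conversely, some quadratic loss and continuous link attain $m/k$ at $\lambda=0$ on every such distribution.

With $d=k-1$, we have $m<\sqrt{2k}+1$. In the worst case, the true category then receives an average probability of at most about $\sqrt{2/k}$.

### D. Equally Spaced Categories

The preceding bounds use categories that are close together. For the surrogate risk, the same threshold appears with equal spacing.

*Theorem 5:* Let $d\le\binom k2$, and let $\mathcal L$ be a quadratic loss with $\mathcal L(u,y)\ge\mathbb 1(\psi(u)\ne y)$ for some rule $\psi$. Let $\pi_y=1/k$, and let $(t_1,\dots,t_k)$ be a uniformly random permutation of $(1,\dots,k)$. Under linear learning,
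$$\mathbb E_t\min_\Theta\mathcal E(\Theta)\ge\frac14\Big(1-d\Big/\binom k2\Big).$$
Some such loss has $\min_\Theta\mathcal E(\Theta)\le1-d/\binom k2+1/k$ for every permutation.

This is a bound on the surrogate risk rather than on the error. It shows that the usual upper bound on the error by a quadratic risk cannot be small on these data, on average over the ordering, until $d$ is close to $\binom k2$.

### E. Comparison With Existing Methods

**TABLE I.** Classifiers for $k\ge3$ categories

| Classifier | Functions | Features | Proximal | Calibrated | Masking-free |
|---|---|---|---|---|---|
| Logistic regression | $k-1$ | linear | no | yes | yes |
| SPMSVM, $0<\gamma<1$, $\gamma\alpha+1-\gamma>0$ | $k-1$ | linear | yes | yes | no |
| Any calibrated proximal classifier | $<\binom k2$ | linear | yes | yes | no |
| Pairwise loss (2) | $\binom k2$ | linear | yes | yes | yes |
| Theorem 1(b) | $<2k$ | degree $\approx\sqrt{2k}$ | yes | yes | yes |

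## V. The Pairwise Simplex Classifier

### A. Loss and Consistency

Index $u\in\mathbb R^{\binom k2}$ by pairs, with $u_{zy}=-u_{yz}$. Define
$$\mathcal L^{\rm pw}(u,y)=\sum_{z\ne y}(1-u_{yz})^2-\frac1k\Big(\sum_{z\ne y}(1-u_{yz})\Big)^2 .\tag{2}$$
The first term is one-versus-one least squares, and the second couples the pairs. By the Cauchy–Schwarz inequality, the loss is at least $\frac1k\sum_{z\neq y}(1-u_{yz})^2$. It is therefore quadratic in the sense of Definition 1.

Let $\psi(u)$ minimize $\mathcal L^{\rm pw}(u,y)$ over $y$, and let
$$\hat p(u)=\operatorname*{argmin}_{p\in\Delta_k}\{\mathcal S_p(u)+\|p\|^2\}.\tag{3}$$
This is the Euclidean projection of $-\frac12(\mathcal L^{\rm pw}(u,y))_y$ onto $\Delta_k$, and it is continuous in $u$. The same projection is used in prediction with expert advice [20].

Write $\mathcal R(f)$ for the error of $\psi\circ f$ and $\mathcal E(f)$ for the risk of $f$. Let $\mathcal R^*$ and $\mathcal E^*$ be their minima over measurable functions, and let $P(x)$ be the vector of conditional category probabilities.

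*Theorem 6:* The loss (2) has the following properties.

(a) The minimum of $\mathcal S_p$ is $1-\|p\|^2$, attained at $u_{yz}=p_y-p_z$. Moreover, $\|\hat p(u)-e_y\|^2\le\mathcal L^{\rm pw}(u,y)$ for all $u$ and $y$.

(b) The classifier is calibrated. For every distribution and every measurable $f$,
$$\mathbb E\|\hat p(f(X))-P(X)\|^2\le\mathcal E(f)-\mathcal E^*,$$
$$\mathcal R(f)-\mathcal R^*\le\sqrt{2(\mathcal E(f)-\mathcal E^*)},\qquad\mathcal R(f)\le2\mathcal E(f).$$

(c) Let $X$ be a random vector with finite second moments, and let $\pi_y=\Pr(Y=y)$. Suppose that for each pair $y,z$, some linear function of $X$ has means differing by one under the two categories and variance at most $v_{yz}$ under each. Then every affine minimizer of the risk has error at most $8\sum_y\pi_y\sum_{z\ne y}v_{yz}$. In particular, the classifier is masking-free under linear learning.

These bounds need no lower bound on the category probabilities.

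### B. Optimality

The SPMSVM with $\gamma=1/2$ is, after rescaling and an affine change of variables, the Brier loss $\|q-e_y\|^2$ on the hyperplane $\sum_yq_y=1$. Its minimal conditional risk is also $1-\|p\|^2$. Among all quadratic losses with this Bayes risk, the loss (2) is uniformly best.

*Theorem 7:* Let $\mathcal L'$ be a quadratic loss in any dimension whose minimal conditional risk is $1-\|p\|^2$ for every $p\in\Delta_k$. Then there is an affine map $A$ such that
$$\mathcal L^{\rm pw}(A(u),y)\le\mathcal L'(u,y)\quad\text{for all }u,y .$$

Consequently, for every distribution and every linear space of functions containing the constants, the minimal risk of $\mathcal L^{\rm pw}$ is at most that of $\mathcal L'$. By Theorem 6(a), this risk also bounds the Brier score of the resulting probabilities.

### C. Closed-Form Solution

Suppose that the first feature is the constant $1$. Given $n$ observations, let $C_y=\frac1n\sum_{i:y_i=y}\phi(x_i)\phi(x_i)^\top$, and write $u_{yz}=\theta_{yz}^\top\phi$. For $\lambda>0$, the normal equations of the penalized empirical risk are
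$$(C_y+C_z+\lambda I)\theta_{yz}=C_y(e_1-\beta_y)-C_z(e_1-\beta_z),\qquad\beta_y=\frac1k\sum_{z\ne y}(e_1-\theta_{yz}).$$
Substituting the first equation into the second leaves one linear system in the $kD$ unknowns $\beta_y$. Training therefore takes $O(nD^2+k^3D^3)$ operations. This is the order of a direct solver for the SPMSVM with general $\gamma$.

## VI. Conclusion

A calibrated proximal classifier on fixed features cannot be both free of masking and as small as logistic regression when $k$ is large. Under linear learning it needs one function for each pair of categories. With a convex loss and the best fixed continuous features, it needs on the order of $k^{3/2}$ parameters. Quadratic losses attain both bounds.

The lower bounds on the error are worst-case statements, and the distribution behind Theorem 1(a) may omit some categories. For $D\ge3$, the constant factor in Corollary 1(a) remains open.

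## Appendix: Technical Proofs

For $S\subseteq[k]$ and $t\in\mathbb R^S$, not necessarily with distinct coordinates, define the linear map
$$M_S(t):\Theta\mapsto\big(B_y\Theta\phi(t_y)\big)_{y\in S}.$$
Call $t^0$ *regular* if the rank of $M_S$ is constant near $t^0$. Rank is lower semicontinuous, so a point that maximizes the rank on an open set is regular. We write $\mathcal E_t$ for the risk when the locations are $t$. The proof of Theorem 6 uses none of the other results.

*Lemma 1:* Fix $\pi$ with support $S$ and a regular point $t^0$. There is $R<\infty$ such that $\|\hat\Theta\|\le R$ for all $t$ near $t^0$, all $\lambda\ge0$ and all fits $\hat\Theta$.

*Proof of Lemma 1:* We have $\mathcal E_t(\hat\Theta)\le\mathcal E_t(0)=\sum_y\pi_y\rho_y(0)$. By coercivity, $\|M_S(t)\hat\Theta\|$ is bounded uniformly in $t$ and $\lambda$.

Removing a component in $\ker M_S(t)$ leaves the risk unchanged and lowers the norm. Hence $\hat\Theta\perp\ker M_S(t)$. If the rank is zero, then $\hat\Theta=0$. Otherwise, since the rank is constant near $t^0$, the smallest nonzero singular value is bounded away from zero near $t^0$. The claim follows. □

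*Lemma 2:* Consider a calibrated proximal classifier. Let $t^0\in\mathbb R^S$ be regular, with $t^0_y=s$ for all $y$ in a set $G\subseteq S$. Suppose that $|G|\ge2$ and $\phi(s)\ne0$.

For every $\epsilon>0$, there are a separated distribution with support $S$, a label $y_0\in G$, a number $\lambda_0>0$ and an open interval $I$ containing $\{t_y:y\in G\}$ such that:

- $\sum_{y\in G\setminus\{y_0\}}\pi_y>1-1/|G|-\epsilon$;
- every fit with $\lambda\le\lambda_0$ predicts $y_0$ throughout $I$.

In particular, the classifier is not masking-free.

*Proof of Lemma 2:* Choose $p\in\Delta_k$ with support $G$, a unique mode $y_0$ and $p_{y_0}<1/|G|+\epsilon/2$. By coercivity, $\mathcal S_p$ attains its minimum $H$ at some $u^*$. Calibration gives $\kappa>0$ such that
$$\mathcal S_p(u)<H+2\kappa\quad\Longrightarrow\quad\psi(u)=y_0 .$$

Choose $\Theta_0$ with $\Theta_0\phi(s)=u^*$. Let $\pi=(1-\eta)p+\eta\,\mathrm{unif}(S)$, where $0<\eta<\epsilon/2$ is so small that
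$$\mathcal E_{t^0}(\Theta_0)<(1-\eta)(H+\kappa).$$
The first assertion holds for this $\pi$.

By continuity, there is $\lambda_0>0$ such that $\mathcal E_t(\Theta_0)+\lambda\|\Theta_0\|^2<(1-\eta)(H+\kappa)$ for $t$ near $t^0$ and $\lambda\le\lambda_0$. Every corresponding fit satisfies
$$\sum_{y\in G}p_y\mathcal L(\hat\Theta\phi(t_y),y)<H+\kappa .\tag{4}$$

Take $R$ from Lemma 1. By uniform continuity on compact sets, there is an open interval $I\ni s$ such that
$$|\mathcal L(\Theta\phi(x),y)-\mathcal L(\Theta\phi(x'),y)|<\kappa$$
whenever $x,x'\in I$, $y\in G$ and $\|\Theta\|\le R$. Choose $t$ near $t^0$ with distinct coordinates and with $t_y\in I$ for $y\in G$. Then (4) gives $\mathcal S_p(\hat\Theta\phi(x))<H+2\kappa$ for all $x\in I$. □

The next lemma is known. Part (a) follows from a theorem of Li and Li [18], and part (b) from a theorem of Kleitman and Lovász [19]. We include a short proof.

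*Lemma 3:* Let $Q$ be a nonzero real polynomial in $k$ variables.

(a) If $\deg Q<T(k,r)$, then $Q$ is nonzero at a point with $r+1$ equal coordinates.

(b) If $\deg Q<\binom{m+1}2$, then $Q$ is nonzero at a point with at most $m$ distinct coordinates.

*Proof of Lemma 3:* (a) Suppose that $Q$ vanishes at all points with $r+1$ equal coordinates. We show by induction on $k$ that $\deg Q\ge T(k,r)$. For $k\le r$, the sum defining $T(k,r)$ is zero.

For $k>r$, let $a=\lfloor(k-1)/r\rfloor$. Every point of the grid $\{1,\dots,a\}^k$ has $r+1$ equal coordinates, so $Q$ vanishes on the grid. Hence $Q$ has degree at least $a$ in some variable. Its leading coefficient in that variable is a nonzero polynomial in $k-1$ variables with the same vanishing property. Thus $\deg Q\ge a+T(k-1,r)=T(k,r)$.

(b) If there are $n>m$ variables, then $\deg Q<\binom n2=T(n,1)$. By (a), two variables can be identified without making $Q$ zero. Repeat until at most $m$ variables remain. □

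*Proof of Theorem 1(a):* Let $N_y$ be the row space of $B_y$. The row space of $M_S(t)$ is $\sum_{y\in S}N_y\otimes\phi(t_y)$.

*Step 1: Generic points.* For an open interval $J$, let $\mathcal I(J)$ be the ideal of polynomials in $D$ variables that vanish on $\phi(J)$. The polynomial ring is Noetherian, so we may choose $J$ with $\mathcal I(J)$ maximal among these ideals. Every open subinterval of $J$ then has the same ideal.

If $\phi$ vanished throughout $J$, two categories placed in $J$ would receive the same prediction. We may therefore shrink $J$ so that $\phi$ is nowhere zero on it.

Suppose that a polynomial in $\phi(t_1),\dots,\phi(t_n)$ vanishes on an open box in $J^n$. Enlarging one side of the box at a time shows that it vanishes on $J^n$. So every minor that is not identically zero on $J^n$ is nonzero on an open dense subset.

Let $F$ be the span of $\phi(J)$. Intersecting finitely many open dense sets, choose distinct $s_1,\dots,s_{k+D}\in J$ with the following two properties.

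- The vectors $\phi(s_{k+1}),\dots,\phi(s_{k+D})$ span $F$.
- For every index set $K$ and all labels $(y_i)_{i\in K}$, the dimension of $\sum_{i\in K}N_{y_i}\otimes\phi(s_i)$ equals its maximum over all choices of the points in $J$.

*Step 2: Two rank functions.* Put $W_S=\sum_{y\in S}N_y\otimes\phi(s_y)$. For $y\notin S$, define
$$a_y(S)=\dim W_{S\cup\{y\}}-\dim W_S,\qquad b_y(S)=\dim(W_S+N_y\otimes F)-\dim W_S .$$
By Step 1, for every index $i\notin S$, the space $N_y\otimes\phi(s_i)$ has dimension $a_y(S)$ modulo $W_S$. The space $N_y\otimes F$ is the sum of $D$ such spaces. Hence
$$a_y(S)\le b_y(S)\le D\,a_y(S).\tag{5}$$

*Step 3: Each added category lowers $b_y-a_y$.* Let $z\notin S\cup\{y\}$ and $S'=S\cup\{z\}$. Let $U$, $V$ and $Z$ be the images modulo $W_S$ of $N_y\otimes\phi(s_z)$, $N_y\otimes F$ and $N_z\otimes\phi(s_z)$. Then $U\subseteq V$ and $\dim U=a_y(S)$.

Place each $w\in S'$ at $s_w$, and place $y$ at $s_z$. By Lemma 2, this configuration is not regular, so it does not have maximal rank. Therefore
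$$\dim(U+Z)\le\dim Z+a_y(S')-1 .$$
It follows that
$$b_y(S)-b_y(S')=\dim(V\cap Z)\ge\dim(U\cap Z)\ge a_y(S)-a_y(S')+1 .$$

Thus $b_y-a_y$ decreases by at least one whenever a category is added to $S$. It is nonnegative at $S=[k]\setminus\{y\}$. With (5), this gives
$$(D-1)\,a_y(S)\ge b_y(S)-a_y(S)\ge k-1-|S| .$$
Take $S=\{1,\dots,y-1\}$ and sum over $y$. The terms $a_y(S)$ add up to $\dim W_{[k]}\le dD$, and the right sides add up to $\binom k2$. □

*Proof of Theorem 1(b):* Partition $[k]$ into nonempty groups $G_1,\dots,G_g$ of size at most $\lfloor D/2\rfloor$. Let $u=(v,q^1,\dots,q^g)$, where $v\in\mathbb R^{\binom g2}$ and $q^a$ ranges over the hyperplane of vectors in $\mathbb R^{G_a}$ with sum one. The dimension is $\binom g2+k-g=k-1+\binom{g-1}2$.

For $y\in G_a$, set
$$\mathcal L(u,y)=\mathcal L^{\rm pw}(v,a)+\|q^a-e_y\|^2,$$
where the first term is (2) for $g$ categories and is zero if $g=1$. Let $\hat P(v)$ be the link (3) for the groups, and let $\bar q^a$ be the projection of $q^a$ onto the simplex. Put $\hat p_y=\hat P_a\bar q^a_y$, and predict a mode of $\hat p$.

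Given $p$, let $P_a$ be the mass of $G_a$ and $p^a$ the conditional distribution on it, chosen arbitrarily if $P_a=0$. The conditional risk separates in $v,q^1,\dots,q^g$. By Theorem 6(a),
$$\mathcal S_p(u)-\min\mathcal S_p\ge\|\hat P-P\|^2+\sum_aP_a\|\bar q^a-p^a\|^2\ge\tfrac12\|\hat p-p\|^2 .$$
The last step uses $\hat p_y-p_y=(\hat P_a-P_a)\bar q^a_y+P_a(\bar q_y^a-p_y^a)$. This proves calibration.

Each coordinate of $u$ enters the losses of at most $D$ categories. On a separated distribution, polynomial interpolation therefore gives zero risk. Zero loss for $y$ implies $\hat p=e_y$, so the fit at $\lambda=0$ makes no error. □

*Proof of Corollary 1:* Let $h=\lfloor D/2\rfloor\ge D/3$. Since $g-1<k/h$, we have $\binom{g-1}2\le k^2/(2h^2)$. Together with Theorem 1(a) and $d\ge k-1$, this proves (a).

For (b), we have $(dD)^2=d\cdot dD^2\ge(k-1)\binom k2$. For the upper bound, take $D=2\lceil\sqrt{k/2}\rceil$, which gives $d<2k$. □

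*Proof of Theorem 2:* Sufficiency follows from Theorem 6, after adding unused coordinates if $d>\binom k2$.

For necessity, write $M=M_{[k]}$ and $f(x)=\theta_0+x\theta_1$. Let $n$ be the maximal rank of $M(t)$. By Lemma 2, no point with two equal coordinates is regular. Hence $n\ge1$, and every $n\times n$ minor vanishes at all such points. Each of these minors is therefore divisible by
$$V(t)=\prod_{y<z}(t_y-t_z).$$
Only the $d$ columns belonging to $\theta_1$ depend on $t$, and they do so linearly. Every minor thus has degree at most $d$, and so $d\ge\binom k2$.

Now let $d=\binom k2$. Every $n\times n$ minor is then a constant multiple of $V$. Fix $n$ columns that contain a nonzero minor. For $t$ with distinct coordinates, these columns span the range of $M(t)$, and their Plücker vector is $V(t)$ times a constant vector. So the range is the same for all such $t$.

This range contains $(t_yB_y\theta)_y$ for every $\theta$ and every such $t$, and these $t$ span $\mathbb R^k$. Hence $M(t)$ is onto, and $n=\sum_yr_y\le2d=k(k-1)$. A nonzero $n\times n$ minor has degree $k-1$ in $t_y$, while only $r_y$ rows involve $t_y$. Thus $r_y\ge k-1$, and so $r_y=k-1$ for every $y$.

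Choose a minimizer $\bar u_y$ of $\mathcal L(\cdot,y)$, and let $Z_y=\bar u_y+\ker B_y$. Calibration at $e_y$ gives $\psi=y$ on $Z_y$, so these affine subspaces are pairwise disjoint. For $y<z$, there is therefore an affine function $u_{yz}$ equal to $1$ on $Z_y$ and to $-1$ on $Z_z$. Its gradient $v_{yz}$ lies in $N_y\cap N_z$.

Since $M(t)$ is onto, some $f$ has $f(t_y)\in Z_y$ for all $y$. For this $f$,
$$v_{yz}^\top\theta_1=\frac2{t_y-t_z}.$$
The functions $1/(t_y-t_z)$, $y<z$, are linearly independent, as their poles show. Hence the $v_{yz}$ are linearly independent, and the $u_{yz}$ are affine coordinates on $\mathbb R^d$. The $k-1$ gradients involving $y$ form a basis of $N_y$. This gives the stated form of the loss. □

*Proof of Theorem 3:* The entries in the $d$ columns of $M_{[k]}(t)$ that belong to $x^j$ have degree at most $j$. Every minor therefore has degree at most $d\binom D2$.

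Let $Q$ be a nonzero minor of maximal size, with $Q=1$ if the matrix is zero. By Lemma 3(a), $Q(t^0)\ne0$ at some $t^0$ with $r+1$ equal coordinates. This point is regular, and Lemma 2 applies with $S=[k]$ and $|G|=r+1$. □

*Proof of Corollary 2:* Take $r=\lfloor k/3\rfloor$. All $r$ cliques have at least three vertices, so $T(k,r)\ge k>d$. Since $1/(r+1)<3/k$, Theorem 3 gives the first claim.

For a quadratic loss, Gaussian noise changes the risk to
$$\mathcal E_t(\Theta)+\sigma^2\theta_1^\top\Gamma\theta_1,\qquad\Gamma=\sum_y\pi_yB_y^\top B_y .$$
Calibration implies $\Gamma\neq0$. Let $a_-$ and $a_+$ be its smallest and largest positive eigenvalues. Both columns of a fit lie in the range of $\Gamma$.

Compare the fit with the noise-free fit at $\lambda=0$, which minimizes $\mathcal E_t$ and has norm at most $R$ by Lemma 1. This gives
$$(\sigma^2a_-+\lambda)\|\hat\theta_1\|^2\le(\sigma^2a_++\lambda)R^2 .$$
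So $\|\hat\theta_1\|^2\le R^2a_+/a_-$ for $\sigma>0$. Comparison with $\Theta=0$ bounds every $B_y(\hat\theta_0+t_y\hat\theta_1)$, and hence bounds $\hat\theta_0$. Thus Lemma 1 holds uniformly in $\sigma$, with a larger constant.

In the proof of Lemma 2, choose $\Theta_0=(u^*,0)$, whose risk does not depend on $\sigma$. That proof then applies unchanged, and the fit predicts $y_0$ on $I$ for every $\sigma$. Finally, $\Pr(X\in I\mid Y=y)\to1$ as $\sigma\to0$ for $y\in G$. □

*Proof of Theorem 4:* The upper bound is trivial if $m=k$. Otherwise $d<\binom{m+1}2$. Apply Lemma 3(b) to a nonzero minor of maximal size. This gives a regular $t^0$ with at most $m$ distinct coordinates.

By Lemma 1 and uniform continuity, there is $t$ near $t^0$, with distinct coordinates, such that every fit satisfies
$$\hat p_y(\hat f(t_y))<\hat p_y(\hat f(t^0_y))+\epsilon\quad\text{for all }y .$$
The terms $\hat p_y(\hat f(t_y^0))$ that share a value of $t^0_y$ sum to at most one. Averaging over $y$ proves the bound.

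For attainment, use (2) and (3) for the first $m$ categories. Give the other categories zero loss and zero estimated probability. The minimal risk is zero, so Theorem 6(a) gives $\hat p(\hat f(t_y))=e_y$ for $y\le m$. □

*Proof of Theorem 5:* Write $\mathcal L(u,y)=\|R_y(u)\|^2$ with $R_y$ affine, appending a constant coordinate if necessary.

Fix $y<z$, and let $\bar u$ minimize $\mathcal L(\cdot,y)+\mathcal L(\cdot,z)$. The minimum $\mu$ is at least $1$, since $\psi(\bar u)$ cannot equal both labels. By the normal equations, there is a vector $v_{yz}$ such that, for all $u$ and $u'$,
$$R_y(\bar u)^\top R_y(u)+R_z(\bar u)^\top R_z(u')=\mu\big(1-v_{yz}^\top(u-u')\big).$$
The Cauchy–Schwarz inequality gives
$$\mathcal L(u,y)+\mathcal L(u',z)\ge\big(1-v_{yz}^\top(u-u')\big)^2 .$$

Put $c_{yz}=1/(t_y-t_z)$, $w_y=\sum_{z\ne y}c_{yz}^2$ and $\ell_y=\mathcal L(\theta_0+t_y\theta_1,y)$. Apply the last inequality at the two fitted values, multiply by $c_{yz}^2$, and sum over pairs:
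$$\sum_yw_y\ell_y\ge\sum_{y<z}(c_{yz}-v_{yz}^\top\theta_1)^2\ge\operatorname{dist}(c,\mathcal V)^2 .\tag{6}$$
Here $c=(c_{yz})_{y<z}$, and $\mathcal V=\{(v_{yz}^\top\theta)_{y<z}:\theta\in\mathbb R^d\}$ is a fixed subspace of dimension at most $d$.

Distinct coordinates of $c$ have zero expected product. For disjoint pairs, this follows by exchanging the two locations in one pair. For overlapping pairs, it follows from exchangeability and the identity
$$c_{yz}c_{yw}+c_{zy}c_{zw}+c_{wy}c_{wz}=0 .$$
The norm $\|c\|$ is not random, and all coordinates have the same second moment. Therefore
$$\mathbb E\operatorname{dist}(c,\mathcal V)^2\ge\Big(1-d\Big/\binom k2\Big)\|c\|^2 .$$

With $h=\sum_{i=1}^{k-1}i^{-2}$, we have $h\le w_y\le2h$, and so $\|c\|^2=\frac12\sum_yw_y\ge kh/2$. Substituting into (6) proves the lower bound.

For the upper bound, take $m$ from (1). Use $2\mathcal L^{\rm pw}$ for the first $m$ categories and the constant loss $1$ for the others. By the proof of Theorem 6(b), this loss dominates the 0–1 loss. Its minimal risk is $1-m/k$. If $m<k$, then $d/\binom k2<\binom{m+1}2/\binom k2\le(m+1)/k$. The claim follows, and it is immediate if $m=k$. □

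*Proof of Theorem 6:* (a) Let $u_{yz}=q_y-q_z$ with $\sum_yq_y=1$. Then $\sum_{z\ne y}(1-u_{yz})=k(1-q_y)$, and direct calculation gives
$$\mathcal L^{\rm pw}(u,y)=\|q-e_y\|^2,\qquad\frac{\partial\mathcal L^{\rm pw}(u,y)}{\partial u_{yz}}=-2q_z .$$
Hence $\partial\mathcal S_p/\partial u_{yz}=2(p_zq_y-p_yq_z)$, which vanishes at $q=p$. By convexity, $\min\mathcal S_p=1-\|p\|^2$.

For any $u$, the optimality condition for (3) gives
$$\mathcal L^{\rm pw}(u,y)+2\hat p_y\ge\mathcal S_{\hat p}(u)+2\|\hat p\|^2\ge1+\|\hat p\|^2 .$$
Rearranging proves the remaining claim.

(b) Averaging that claim under $p$ gives $\|\hat p(u)-p\|^2\le\mathcal S_p(u)-\min\mathcal S_p$. The label $\psi(u)$ is a mode of $\hat p(u)$, so
$$\max_yp_y-p_{\psi(u)}\le\sqrt2\,\|\hat p(u)-p\| .$$
These two inequalities prove calibration. Integration and Jensen's inequality give the first two bounds.

If $\psi(u)=z\ne y$, then $\mathcal L^{\rm pw}(u,y)\ge(1-\hat p_y)^2+\hat p_z^2\ge1/2$. This gives the third bound.

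(c) Rescale and shift the given linear function so that $u_{yz}(X)$ has mean $1$ under $y$ and mean $-1$ under $z$. Its variance under each is at most $4v_{yz}$. Dropping the negative term in (2) bounds the minimal risk by $4\sum_y\pi_y\sum_{z\ne y}v_{yz}$. Now apply (b). For a separated distribution, use the same construction with $v_{yz}=0$ for all pairs in $S$. For a pair with only one category in $S$, use a constant function. □

*Proof of Theorem 7:* Taking $p=e_y$ shows that $\mathcal L'(u,y)=\|R_y(u)\|^2$, where $R_y(u)=B_yu-c_y$. Let $Z_y$ be the zero set of $R_y$.

Fix $y$ and nonnegative weights $(w_z)_{z\ne y}$ with sum $W$. Put $g=\sum_{z\neq y}w_z\mathcal L'(\cdot,z)$. By the hypothesis and homogeneity, as $\epsilon\downarrow0$,
$$\min_u\{\mathcal L'(u,y)+\epsilon g(u)\}=1+\epsilon W-\frac{1+\epsilon^2\|w\|^2}{1+\epsilon W}=2\epsilon W-\epsilon^2(W^2+\|w\|^2)+O(\epsilon^3).$$

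Let $\bar u$ minimize $g$ over $Z_y$. Then $\nabla g(\bar u)=-2B_y^\top\eta$ for a unique $\eta$. At $u=\bar u+a$, the objective equals
$$\|B_ya\|^2+\epsilon g(\bar u)-2\epsilon\eta^\top B_ya+\epsilon\,Q(a),$$
where $Q$ is a nonnegative quadratic form. Its minimum is $\epsilon g(\bar u)-\epsilon^2\|\eta\|^2+O(\epsilon^3)$. The lower bound follows by dropping $Q$, and the upper bound by taking the least-norm solution of $B_ya=\epsilon\eta$. Comparing the two expansions gives
$$g(\bar u)=2W,\qquad\|\eta\|^2=W^2+\|w\|^2 .\tag{7}$$

Apply (7) with each $w=e_z$ and with $w=\mathbf 1$. Each $\mathcal L'(\cdot,z)$ has minimum $2$ on $Z_y$, and their sum has minimum $2(k-1)$. So a single point $\bar u_y\in Z_y$ minimizes all of them on $Z_y$.

Put $\xi_{yz}=R_z(\bar u_y)$, so that $\|\xi_{yz}\|^2=2$. Define $\eta_{yz}$ by $B_z^\top\xi_{yz}=-B_y^\top\eta_{yz}$. Then $\eta=\sum_zw_z\eta_{yz}$ in (7), so the Gram matrix of $(\eta_{yz})_{z\ne y}$ is $I+\mathbf 1\mathbf 1^\top$. Its inverse is $I-\frac1k\mathbf 1\mathbf 1^\top$.

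Let $r_{yz}(u)=\eta_{yz}^\top R_y(u)$. Projecting $R_y(u)$ onto the span of the $\eta_{yz}$ gives
$$\sum_{z\ne y}r_{yz}(u)^2-\frac1k\Big(\sum_{z\ne y}r_{yz}(u)\Big)^2\le\mathcal L'(u,y).\tag{8}$$

It remains to check that $r_{yz}+r_{zy}=2$. By the definitions,
$$\xi_{yz}^\top R_z(u)=2-r_{yz}(u).\tag{9}$$
Exchange $y$ and $z$ in (9) and evaluate at $\bar u_y$. This gives $r_{zy}(\bar u_y)=2$, that is, $\eta_{zy}^\top\xi_{yz}=2$. Both vectors have squared norm $2$, so they are equal. Equation (9) now reads $r_{zy}=2-r_{yz}$.

The affine map $A(u)=(1-r_{yz}(u))_{y<z}$ therefore respects the convention $u_{zy}=-u_{yz}$, and (8) is the required inequality. □
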